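\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\title{The Error of Hutchinson's Diagonal Estimator on Every Matrix,\\ with the Exact Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{n\times n}$ have off-diagonal part $\bar A$, and let $\err_\delta$ be the smallest Euclidean error that Hutchinson's diagonal estimator with $m$ samples achieves on $A$ with probability $1-\delta$. For $\delta\le1/4$ and $m\ge\log(1/\delta)$ we prove that
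\[
\err_\delta=\left(1\pm\tilde O\left(\sqrt{\frac{\log(1/\delta)}{m}}\right)\right)\frac{q_\delta}{\sqrt m}.
\]
Here $q_\delta$ is a quantile of the norm of an explicit Gaussian vector. The relative error bound depends on neither $A$ nor $n$, and it is optimal up to a logarithmic factor. This sharpens the upper bound $c\sqrt{\log(2/\delta)/m}\,\|\bar A\|_F$ of Dharangutte and Musco, which can be too large by a factor of order $\sqrt{\log(1/\delta)}$. We also show that their best constant is $c=\sqrt2$, find $\err_\delta$ up to absolute constants for every $m\ge1$, and treat sub-Gaussian random vectors.
\end{abstract}

\section{Introduction}
We determine how accurately Hutchinson's estimator \cite{Hut,BKS} recovers the diagonal of any given square matrix $A$ from matrix-vector products.

\begin{definition}[Hutchinson's Diagonal Estimator]\label{def:hutch}
Draw $g^1,\dots,g^m$ independently and uniformly from $\{-1,1\}^n$. With $\odot$ denoting the entrywise product, the estimator and its error at confidence $1-\delta$ are
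\[
\mathbf r^m(A)=\frac1m\sum_{z=1}^m g^z\odot Ag^z,\qquad \err_\delta=Q_\delta\big(\|\mathbf r^m(A)-\diag(A)\|\big).
\]
Here $\|\cdot\|$ is the Euclidean norm and $Q_\delta(Y)=\min\{t:\Pr[Y>t]\le\delta\}$.
\end{definition}

The estimator is a standard tool for matrices that are cheap to apply and expensive to form, such as Hessians and inverses. It also underlies variance-reduced methods \cite{BN,ETW}; see \cite{EKN} for a recent survey. Tail bounds were proved in \cite{BN,HIS}. Dharangutte and Musco \cite{DM} removed a $\log n$ factor from the Euclidean bound of \cite{BN} and obtained
\begin{equation}\label{eq:DM}
\err_\delta\le c\sqrt{\frac{\log(2/\delta)}m}\,\|\bar A\|_F,
\end{equation}
where $\bar A$ is the off-diagonal part of $A$ and $c$ is an unspecified constant. Amsel et al.\ \cite{Ams} later showed that, for constant $\delta$, no algorithm improves the rate $1/\sqrt m$ in the worst case.

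These results leave open what the error is on a given input. The example showing that \eqref{eq:DM} is tight has a single nonzero entry, and other matrices behave quite differently. Our goal is a formula that is correct for every matrix, including its leading constant. Assume $\bar A\neq0$. Let $\rho_i$ be the norm of row $i$ of $\bar A$, let $\rho=\max_i\rho_i$, and define
\begin{equation}\label{eq:Sigma}
\Sigma_{ii}=\rho_i^2,\qquad \Sigma_{ij}=A_{ij}A_{ji}\quad(i\ne j),\qquad q_\delta=Q_\delta(\|Z\|)\ \text{ for }Z\sim\N(0,\Sigma).
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\delta\in(0,1/4]$ and suppose $s=\log(1/\delta)/m\le1$. For every $n$ and every $A\in\R^{n\times n}$,
\[
\left|\err_\delta-\frac{q_\delta}{\sqrt m}\right|\le C\sqrt s\,\log^{5/2}(2/s)\cdot\frac{q_\delta}{\sqrt m},
\]
where $C$ is an absolute constant.
\end{theorem}

For fixed $A$ and $\delta$, the central limit theorem gives $\sqrt m\err_\delta\to q_\delta$. The content of Theorem~\ref{thm:main} is its uniformity: $n$ may be arbitrarily large compared with $m$, the spectrum of $\Sigma$ is unrestricted, and $\delta$ may be as small as $e^{-o(m)}$. At the sample size $m\asymp\log(1/\delta)/\epsilon^2$ prescribed by \eqref{eq:DM}, the theorem identifies the error within a factor $1\pm\tilde O(\epsilon)$. Together with Gaussian concentration, it gives
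\begin{equation}\label{eq:simple}
\err_\delta\le\Big(1+C\sqrt s\log^{5/2}(2/s)\Big)\frac{\|\bar A\|_F+2\rho\sqrt{\log(1/\delta)}}{\sqrt m}.
\end{equation}
So the cost of high confidence is set by the largest row. When the rows have comparable norms, $\rho=O(\|\bar A\|_F/\sqrt n)$, and \eqref{eq:simple} becomes $(1+o(1))\|\bar A\|_F/\sqrt m$ as long as $\log(1/\delta)=o(\min(m,n))$.

We complement the main theorem with two bounds that hold for every $m$. They are proved in Appendix~\ref{app}. Write $D_x$ for the diagonal matrix with diagonal $x$, let $\mathcal B_s=\{x\in[-1,1]^n:\|x\|^2\le s\}$, and put
\[
\Psi(s)=\max_{x,y\in\mathcal B_s}\left(\frac{\|\bar A\|_F+\|\bar Ay\|}{\sqrt m}+\|D_x\bar A\|_F+\|D_x\bar Ay\|\right).
\]

\begin{theorem}\label{thm:all}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:DM} holds for all $\delta\in(0,1)$ with $c=\sqrt2$. No smaller absolute constant is possible.
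\item[(b)] For $\delta\le1/4$, $\err_\delta$ is within absolute constant factors of $\Psi(\log(1/\delta)/m)$. If $m\ge\log(1/\delta)$, this is of order $(\|\bar A\|_F+\rho\sqrt{\log(1/\delta)})/\sqrt m$.
\end{enumerate}
\end{theorem}

Two lines of work in probability are close to these results. Moment estimates for vector-valued chaos \cite{ALM,Mel} apply to the estimator. They give \eqref{eq:simple} up to a constant factor, and Theorem~\ref{thm:all}(b) is an explicit estimate of the same kind, proved with standard tools. Such estimates do not identify leading constants. Berry--Esseen and moderate deviation theorems for balls \cite{FKa,FKb,NSSU} compare probabilities with Gaussian ones, with errors that involve the dimension or the spectrum. The example below shows that no comparison of that type is uniform over matrices, which is why we compare quantiles. Spokoiny \cite{Spo} gives one-sided, nearly Gaussian quantile bounds for sub-Gaussian vectors under additional conditions.

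The rate in Theorem~\ref{thm:main} is tight apart from its logarithm. Let $n=2d$, and let $A$ equal $1/d$ on its upper right $d\times d$ block and zero elsewhere. Put $G_i=(g_i^1,\dots,g_i^m)^T$ and $w=d^{-1/2}\sum_{j>d}G_j$. Then
\[
m^2\|\mathbf r^m(A)-\diag(A)\|^2=w^T\Big(\frac1d\sum_{i\le d}G_iG_i^T\Big)w,
\]
which converges in law to $\chi^2_m$ as $d\to\infty$. Meanwhile $\|Z\|\to1$ in probability. Hence the Kolmogorov distance between $\|Z\|$ and $\sqrt m$ times the error norm is at least $1/2-o(1)$, for every $m$. Moreover, $\sqrt m\err_\delta/q_\delta\to\sqrt{Q_\delta(\chi_m^2)/m}$. By the standard bound $\Pr[\chi_m^2>m+x]\ge ce^{-Cx^2/m}$ for $0\le x\le m$, this limit is at least $1+c'\sqrt s$ when $s\le1$ and $\delta$ is below an absolute constant. We do not know whether the logarithm can be removed.

\section{Preliminaries}
\noindent\textbf{Notation.} For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order. For a random scalar or vector, $\|Y\|_{L_p}=(\E\|Y\|^p)^{1/p}$. Logarithms are natural and $L=\log(1/\delta)$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. For a covariance matrix $\Sigma$ we write
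\[
T(p)=\sqrt{\tr\Sigma}+\sqrt{p\|\Sigma\|}.
\]

\noindent\textbf{Random Variables.} The proof of Theorem~\ref{thm:main} uses one distributional property of the estimator.

\begin{definition}[Regular Random Vector]
Let $\alpha\ge1$. A mean zero vector $\xi$ with covariance $\Sigma$ is $\alpha$-regular if $\|\ip u\xi\|_{L_p}\le\alpha p\sqrt{u^T\Sigma u}$ for all $u$ and all $p\ge1$.
\end{definition}

Centered Gaussian vectors are $1$-regular, and linear maps preserve $\alpha$-regularity. We use Bernstein's inequality \cite{Ver} in moment form: a sum of $j$ independent mean zero scalars, each with $L_p$ norm at most $\sigma p$ for all $p\ge1$, has $L_p$ norm at most $C\sigma(\sqrt{jp}+p)$. We also use the Paley--Zygmund inequality, $\Pr[Y>\theta\E Y]\ge(1-\theta)^2(\E Y)^2/\E Y^2$ for $Y\ge0$ and $\theta\in(0,1)$.

\medskip
\noindent\textbf{Gaussian Vectors.} For any $\Sigma\ne0$ and $Z\sim\N(0,\Sigma)$, Gaussian concentration gives
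\begin{equation}\label{eq:conc}
\Pr\big[\|Z\|>\sqrt{\tr\Sigma}+\sqrt{2t\|\Sigma\|}\big]\le e^{-t},\qquad \|Z\|_{L_p}\le CT(p).
\end{equation}

\begin{lemma}\label{lem:quant}
Let $q_\delta=Q_\delta(\|Z\|)$. If $\delta\le1/4$, then $q_\delta\ge cT(L)$. If $\delta'\le\delta\le1/2$, then $q_{\delta'}-q_\delta\le2\sqrt{\|\Sigma\|}\log(\delta/\delta')$.
\end{lemma}
\begin{proof}
Since $\E\|Z\|^4\le3(\tr\Sigma)^2$, Paley--Zygmund gives $\Pr[\|Z\|^2>\tr\Sigma/10]\ge0.27>\delta$. Projecting on a top eigenvector gives $q_\delta\ge c\sqrt{L\|\Sigma\|}$. This proves the first claim. For the second, let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality gives, for $u\ge0$,
\[
\Pr\big[\|Z\|>q_\delta+u\sqrt{\|\Sigma\|}\big]\le1-\Phi\big(\Phi^{-1}(1-\delta)+u\big)\le\delta e^{-u/2},
\]
where the last step uses $\Phi'/(1-\Phi)\ge1/2$ on $[0,\infty)$.
\end{proof}

\subsection{Relation Between the Diagonal Estimator and Regular Vectors}
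Let $\xi_z=g^z\odot Ag^z-\diag(A)$, so that $\mathbf r^m(A)-\diag(A)=\frac1m\sum_z\xi_z$. For any $u\in\R^n$,
\[
\ip u{\xi_z}=\sum_{i<j}(u_iA_{ij}+u_jA_{ji})g_i^zg_j^z.
\]
The products $g_i^zg_j^z$ are orthonormal, so $\xi_z$ has the covariance $\Sigma$ of \eqref{eq:Sigma}, and $u^T\Sigma u\le2\sum_iu_i^2\rho_i^2$. Hence
\[
\tr\Sigma=\|\bar A\|_F^2,\qquad\rho^2\le\|\Sigma\|\le2\rho^2.
\]
With \eqref{eq:conc}, this shows that Theorem~\ref{thm:main} implies \eqref{eq:simple}. Bonami's inequality \cite[Chapter 9]{OD} says that $\|f\|_{L_p}\le(p-1)\|f\|_{L_2}$ for $p\ge2$ and every quadratic polynomial $f$ in independent signs. Thus $\xi_z$ is $1$-regular.

Regularity already controls sums up to constants. The proof averages over a Gaussian direction, a standard device (see e.g.\ \cite{HKZ}).

\begin{lemma}\label{lem:mom}
Let $S$ be a sum of $j$ independent $\alpha$-regular vectors, each with covariance $\Sigma$. For $p\ge2$,
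\[
\|S\|_{L_p}\le C\alpha(\sqrt j+\sqrt p)\,T(p).
\]
In particular, a single such vector has $L_p$ norm at most $C\alpha p\sqrt{\tr\Sigma}$.
\end{lemma}
\begin{proof}
Let $u\sim\N(0,I)$ be independent of $S$. Conditioning on $S$ gives $\|\ip uS\|_{L_p}\ge c\sqrt p\|S\|_{L_p}$. Conditioning on $u$, Bernstein's inequality gives $\|\ip uS\|_{L_p}\le C\alpha(\sqrt{jp}+p)\|\Sigma^{1/2}u\|_{L_p}$. Now apply \eqref{eq:conc}.
\end{proof}

\section{Proof of Main Theorem}
Theorem~\ref{thm:main} follows from the case $\alpha=1$ of the next statement. Throughout this section, constants depend only on $\alpha$.

\begin{proposition}\label{prop}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ and $\alpha$-regular with covariance $\Sigma\ne0$. Let $X=m^{-1/2}\sum_z\xi_z$, and let $q_\delta=Q_\delta(\|Z\|)$ for $Z\sim\N(0,\Sigma)$. If $\delta\le1/4$ and $s=L/m\le1$, then
\[
|Q_\delta(\|X\|)-q_\delta|\le C\sqrt s\log^{5/2}(2/s)\,q_\delta.
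\]
\end{proposition}

We follow Lindeberg's method and replace the summands by Gaussians one at a time. It was applied to squared norms in \cite{XZW}, and smoothing with the Gaussians already inserted is also classical \cite{Bol}. A direct application meets two obstacles. It bounds differences of probabilities, which need not be small here. Also, integrating by parts in every direction brings in the dimension.

To avoid the first, we show that each replacement amounts to a small \emph{shift of the threshold}. To avoid the second, we integrate by parts only in the top $k\approx\log(m/\delta)$ eigendirections and in one more direction, chosen according to the current sum. That direction accounts for all the remaining coordinates.

\subsection{Smoothing and Replacement}
Restrict to the range of $\Sigma$ and work in an eigenbasis, so that $\Sigma$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_n>0$. Fix an integer $2\le k\le m$ and rescale so that $T(k)=1$. Then $\tr\Sigma\le1$ and $\lambda_1\le1/k$.

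Let $v$ be distributed as either $\xi_1/\sqrt m$ or $Z/\sqrt m$. By Lemma~\ref{lem:mom} and Markov's inequality, there is a constant $C_0$ such that any sum $S$ of at most $m$ independent vectors of these two kinds satisfies
\begin{equation}\label{eq:sum}
\|S\|_{L_{12}}\le C_0,\qquad\Pr[\|S\|>C_0]\le e^{-k}.
\end{equation}
The lemma also gives $\|v\|_{L_p}\le C\sqrt{p/m}$ for $2\le p\le k$. Therefore $\Pr[\|v\|^2>k/m]\le Ce^{-ck}$, and $\|v\|^2\one\{\|v\|^2\le k/m\}$ has $L_p$ norm at most $Cp/m$ for all $p\ge1$. By regularity, $\|\ip uv\|_{L_p}\le\alpha p\|u\|/\sqrt{km}$. So we can fix a constant $C_1\ge1$ such that $\eta=C_1/\sqrt{km}$ satisfies
\begin{equation}\label{eq:exp}
\E e^{12|\ip uv|/\eta}\le2\quad\text{for }\|u\|\le C_0+1,\qquad
\E\big[e^{12\|v\|^2/\eta}\one\{\|v\|^2\le k/m\}\big]\le2.
\end{equation}

We smooth with the logistic function $h(u)=1/(1+e^{-u/\eta})$. Differentiating shows that
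\begin{equation}\label{eq:h}
0<h'\le1/\eta\le m,\qquad|h''|\le h'/\eta,\qquad|h'''|\le h'/\eta^2,\qquad h'(u')\le e^{|u'-u|/\eta}h'(u).
\end{equation}
With independent copies $Z_1,\dots,Z_m$ of $Z$, put
\[
X_j=\frac{Z_1+\dots+Z_j+\xi_{j+1}+\dots+\xi_m}{\sqrt m},\qquad F_j(r)=\E h(\|X_j\|^2-r).
\]

\begin{lemma}[One Replacement]\label{lem:step}
There is a constant $C_2\ge1$ such that, for $k\le j<m$ and all $r\in\R$,
\[
|F_j(r)-F_{j+1}(r)|\le\frac{C_2\eta k}j\min\big(|F_j'(r)|,|F_{j+1}'(r)|\big)+Cm^3e^{-ck}.
\]
\end{lemma}

The next two subsections prove this lemma. Fix $j$ and $r$, and set
\[
U=X_j-\xi_{j+1}/\sqrt m,\qquad t=j/m,\qquad\kappa=\sqrt{k/j}\le1,\qquad R=\sqrt k/6.
\]
We take $v$ independent of $U$ and of all the variables used below to represent $U$.

\subsection{Splitting the Gaussian Part}
The vector $U$ is a sum $u_0$ of non-Gaussian terms plus an independent $\N(0,t\Sigma)$ vector. Absorb half of the Gaussian into $u_0$ and call the result $x$. Then $x-u_0$ and $U-x$ are independent $\N(0,t\Sigma/2)$ vectors.

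Let $P$ project on the first $\min(k,n)$ coordinates. If $n>k$, define a diagonal matrix $\Gamma$, a vector $b$ and a scalar $a$ by
\[
\Gamma_{ll}=\min\Big(\lambda_l,\frac{\lambda_k^2}{\lambda_l}\Big),\qquad b=\frac{\sqrt t}2\,\frac{\Gamma x}{\sqrt{x^T\Gamma x}},\qquad a=\ip xb=\frac{\sqrt t}2\sqrt{x^T\Gamma x}.
\]
These are well defined because $x\neq0$ almost surely. Let $\mu=\frac t2\tr(\Gamma\Sigma)$. We have $(I-P)\Sigma\preceq\Gamma\preceq\Sigma$, $\Gamma\preceq\lambda_kI$, $\Gamma\Sigma\preceq\lambda_k^2I$ and $\mu\ge tk\lambda_k^2/2$. It follows that
\begin{equation}\label{eq:b}
bb^T\preceq\frac t4\Sigma,\qquad\|b\|^2\le\frac{t\lambda_k}4,\qquad b^T\Sigma b\le\frac{t\lambda_k^2}4,\qquad R\|b\|\le1.
\end{equation}
If $n\le k$, we set $\Gamma,b,a,\mu$ to zero. Every condition on them in \eqref{eq:good} and \eqref{eq:cons} below then holds trivially.

Since $\frac t2\Sigma-bb^T-\frac t4P\Sigma\succeq0$, we can write
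\[
U=y+\gamma b,\qquad y=x+\tfrac{\sqrt t}2\Sigma^{1/2}\zeta+W.
\]
Here, given $(u_0,x)$, the variables $\gamma\sim\N(0,1)$, $\zeta\sim\N(0,P)$ and $W\sim\N(0,\frac t2\Sigma-bb^T-\frac t4P\Sigma)$ are independent. Define the events
\begin{equation}\label{eq:good}
\begin{aligned}
\mathcal G&=\Big\{\|y\|\le C_0+1,\ \ \|\zeta\|\le2\sqrt k,\ \ x^T\Gamma x\ge\tfrac\mu4,\ \ \|\Gamma^{1/2}(y-x)\|^2\le4\mu,\ \ |\ip{y-x}b|\le\tfrac a4\Big\},\\
\mathcal H&=\Big\{\|v\|^2\le\tfrac km,\ \ |\ip vb|\le\tfrac a4\Big\}.
\end{aligned}
\end{equation}
Neither involves $\gamma$, and $\mathcal G$ does not involve $v$.

\begin{lemma}\label{lem:good}
We have $\Pr[\mathcal G\cap\mathcal H]\ge1-Ce^{-ck}$. On $\mathcal G$,
\begin{equation}\label{eq:cons}
R\|b\|^2\le\frac a4,\qquad b^T\Sigma b\le\frac{9a^2}{tk},\qquad y^T\Gamma y+R^2b^T\Gamma b\le\frac{Ca^2}t.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\|y\|$ holds if $\|U\|\le C_0$ and $|\gamma|\le R$. So by \eqref{eq:conc} and \eqref{eq:sum}, the first two conditions of $\mathcal G$ fail with probability at most $Ce^{-ck}$. The first condition of $\mathcal H$ was handled above. For the rest we may assume $n>k$.

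Given $u_0$, we have $x^T\Gamma x=\sum_l\mu_l(\beta_l+N_l)^2$ with fixed $\beta_l$ and independent standard normals $N_l$. The weights $\mu_l=t\Gamma_{ll}\lambda_l/2$ sum to $\mu$, and each is at most $\mu/k$. Use $\E e^{-u(\beta_l+N_l)^2/2}\le(1+u)^{-1/2}\le2^{-u/2}$ for $u\in[0,1]$, with $u=k\mu_l/\mu$. This gives
\[
\Pr[x^T\Gamma x<\mu/4]\le e^{k/8}\,\E e^{-k\,x^T\Gamma x/(2\mu)}\le e^{k/8}2^{-k/2}\le e^{-k/5}.
\]
Given $x$, the vector $y-x$ is centered Gaussian with covariance at most $t\Sigma/2$. So the covariance of $\Gamma^{1/2}(y-x)$ has trace at most $\mu$ and norm at most $\mu/k$. By \eqref{eq:conc}, the fourth condition of $\mathcal G$ fails with probability at most $e^{-k/2}$.

Now fix $x$ with $x^T\Gamma x\ge\mu/4$. Then $a^2\ge t\mu/16\ge k(t\lambda_k)^2/32$, so $t\lambda_k\le6a/\sqrt k$. With \eqref{eq:b}, this gives the first two bounds in \eqref{eq:cons}. Hence $\ip{y-x}b$ is Gaussian with variance at most $9a^2/(2k)$, and $\ip vb$ has standard deviation at most $3a/\sqrt{jk}\le3a/k$. The Gaussian tail of the first and the exponential tail of the second show that each exceeds $a/4$ in absolute value with probability at most $Ce^{-ck}$.

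Finally, on $\mathcal G$ we have $y^T\Gamma y\le2x^T\Gamma x+8\mu\le136a^2/t$ and $R^2b^T\Gamma b\le R^2b^T\Sigma b\le a^2/(4t)$.
\end{proof}

\subsection{Third Derivative Bound}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\phi(u)=h(\|u\|^2-r)$, and let $\partial_v$ denote the derivative in direction $v$. The two choices of $v$ turn $\E\phi(U+v)$ into $F_j(r)$ and $F_{j+1}(r)$, and they have the same mean and covariance. By Taylor's formula, it suffices to bound $|\E\partial_v^3\phi(Y)|$ for $Y=U+\theta v$, uniformly over $\theta\in[0,1]$ and both choices.

\smallskip\noindent\emph{Step 1: the top directions.} Put $v_1=Pv$, $v_2=v-v_1$ and
\[
w=\tfrac2{\sqrt t}\Sigma^{-1/2}v_1,\qquad H_1=\ip\zeta w,\qquad H_2=H_1^2-\|w\|^2,\qquad\ell=\ip Y{v_2}.
\]
We have $\partial_v^3=\partial_{v_1}^2\partial_{v_1+3v_2}+3\partial_{v_1}\partial_{v_2}^2+\partial_{v_2}^3$. Inside the expectation, Gaussian integration by parts in $\zeta$ replaces $\partial_{v_1}$ by the factor $H_1$ and $\partial_{v_1}^2$ by $H_2$. Writing $f=\|Y\|^2-r$, we obtain
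\begin{equation}\label{eq:three}
\E\partial_v^3\phi(Y)=\sum_{i=0}^2\E\big[\pi_i\,h^{(i+1)}(f)\big],
\end{equation}
where
\[
\pi_0=2H_2\ip Y{v_1+3v_2}+6H_1\|v_2\|^2,\qquad\pi_1=12H_1\ell^2+12\ell\|v_2\|^2,\qquad\pi_2=8\ell^3.
\]

The vector $w$ is $\alpha$-regular with covariance $4P/j$, whose trace is at most $4\kappa^2$. Given $v$, $H_1$ is Gaussian with variance $\|w\|^2$. By Lemma~\ref{lem:mom} and \eqref{eq:sum}, the $L_{12}$ norms of $w,H_1,v,Y$ are at most $C$. H\"older's inequality gives $\|\pi_i\|_{L_2}\le C$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Insert the factor $\chi(\gamma/R)\one_{\mathcal G\cap\mathcal H}$ in each expectation on the right of \eqref{eq:three}. By Cauchy--Schwarz, \eqref{eq:h} and Lemma~\ref{lem:good}, this changes the sum by at most $Cm^3e^{-ck}$.

\smallskip\noindent\emph{Step 2: the size of the $\pi_i$.} Fix an outcome of $(x,\zeta,W)$ in $\mathcal G$. Put
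\[
\Lambda=\max(\eta,a/\sqrt k),\qquad [u]=|\ip yu|+R|\ip bu|.
\]
Let $V\ge1$ be the smallest number, depending on $v$, for which
\[
|H_1|+\|w\|\le V\kappa,\qquad\|v\|^2\le V\kappa\eta,\qquad[v_1]+[v_2]\le V\eta,\qquad[v_2]\le V\kappa\Lambda.
\]
Regularity and Lemma~\ref{lem:mom} give $\E_vV^6\le C$, as we check for each inequality in turn.
\begin{itemize}
\item For the first, $w$ has covariance $4P/j$ and $\|\zeta\|\le2\sqrt k$.
\item For the second, $\E\|v\|^2\le1/m\le\kappa\eta$.
\item For the third, $\|y\|+R\|b\|\le C$ and the covariances of $v_1,v_2$ have norm at most $1/(km)\le\eta^2$.
\item For the fourth, $v_2$ has covariance at most $\Gamma/m$. By \eqref{eq:cons}, both linear forms in $[v_2]$ have standard deviation at most $Ca/\sqrt j\le C\kappa\Lambda$.
\end{itemize}
For $|\gamma|\le R$ and $i\in\{1,2\}$, we have $|\ip Y{v_i}|\le[v_i]+\|v\|^2\le2V\eta$. Likewise $|\ell|\le2V\kappa\Lambda$. Substituting,
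\begin{equation}\label{eq:pi}
\pi_i^*:=\max_{|\gamma|\le R}|\pi_i|\le CV^3\kappa^2\eta\,\Lambda^i\qquad(i=0,1,2).
\end{equation}

\smallskip\noindent\emph{Step 3: the direction $b$.} Fix also $v$ so that $\mathcal H$ holds. Only $\gamma$ is now random. We claim that
\begin{equation}\label{eq:ibp}
\big|\E_\gamma[\chi(\gamma/R)\pi_ih^{(i+1)}(f)]\big|\le C\Lambda^{-i}\pi_i^*\,\E_\gamma\big[\one\{|\gamma|\le R\}h'(f)\big].
\end{equation}
If $\Lambda=\eta$, this follows from \eqref{eq:h}. Otherwise $\Lambda=a/\sqrt k>0$. The function $f$ is quadratic in $\gamma$. On $[-R,R]$, \eqref{eq:good} and \eqref{eq:cons} give
\[
f'=2\big(a+\ip{y-x}b+\theta\ip vb+\gamma\|b\|^2\big)\ge a/2,\qquad 0\le f''=2\|b\|^2\le3a.
\]
So $1/f'$ and its first two derivatives are bounded by $C/a$ there.

Let $\varphi$ be the standard normal density and $\psi=\chi(\gamma/R)\pi_i\varphi$. The polynomial $\pi_i$ has degree at most three in $\gamma$ and $R\ge1/6$, so its derivatives are bounded by $C\pi_i^*$ on $[-R,R]$. Hence $|\psi^{(l)}|\le Ck^{l/2}\pi_i^*\varphi$ for $l\le2$. Define $\mathcal T\psi=-(\psi/f')'$. Integrating by parts $i$ times, with no boundary terms, gives
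\[
\int_{-R}^Rh^{(i+1)}(f)\,\psi\,d\gamma=\int_{-R}^Rh'(f)\,\mathcal T^i\psi\,d\gamma,\qquad|\mathcal T^i\psi|\le C(\sqrt k/a)^i\pi_i^*\varphi.
\]
This proves \eqref{eq:ibp}.

\smallskip\noindent\emph{Step 4: averaging over $v$.} For $|\gamma|\le R$, \eqref{eq:h} gives $h'(f)\le Mh'(\|U\|^2-r)$ with $M=e^{(2[v]+\|v\|^2)/\eta}$. On $\mathcal G$, H\"older's inequality and \eqref{eq:exp} give $\E_v[M^2\one_{\mathcal H}]\le2$, so $\E_v[V^3M\one_{\mathcal H}]\le C$. Also $\|U\|\le C_0+2$ on $\mathcal G\cap\{|\gamma|\le R\}$. Combining these facts with \eqref{eq:three}, \eqref{eq:pi} and \eqref{eq:ibp},
\[
|\E\partial_v^3\phi(Y)|\le C\kappa^2\eta J+Cm^3e^{-ck},\qquad J=\E\big[\one\{\|U\|\le C_0+2\}h'(\|U\|^2-r)\big].
\]
If $\|U\|\le C_0+2$, then \eqref{eq:h} and Jensen's inequality show, for either choice of $v$, that
\[
\E_vh'(\|U+v\|^2-r)\ge h'(\|U\|^2-r)\,e^{-\E_v[2|\ip Uv|+\|v\|^2]/\eta}\ge c\,h'(\|U\|^2-r).
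\]
Thus $J\le C\min(|F_j'(r)|,|F_{j+1}'(r)|)$. Since $\kappa^2=k/j$, the lemma follows.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Proposition~\ref{prop}]
Let $j_0=\lceil4C_2k\rceil$, and suppose for now that $j_0\le m$. For $j\ge j_0$ we have $\epsilon_j:=C_2\eta k/j\le\eta/4$, so \eqref{eq:h} gives $h(u+2\epsilon_j)-h(u)\ge\epsilon_jh'(u)$. Lemma~\ref{lem:step} therefore yields, for all $r$,
\[
F_j(r)\le F_{j+1}(r-2\epsilon_j)+Cm^3e^{-ck},
\]
and the same inequality with $F_j$ and $F_{j+1}$ exchanged. We chain these over $j_0\le j<m$. The shifts add up to at most $C\sqrt{k/m}\log(m/k)$.

The first $j_0$ summands can be replaced all at once. Lemma~\ref{lem:mom} gives $\|X_0-X_{j_0}\|_{L_k}\le C\sqrt{k/m}$. By Markov's inequality and \eqref{eq:sum}, $|\|X_0\|^2-\|X_{j_0}\|^2|\le C\sqrt{k/m}$ except with probability $3e^{-k}$. To remove the smoothing, use
\[
h(u-k\eta)-e^{-k}\le\one\{u>0\}\le h(u+k\eta)+e^{-k},\qquad k\eta=C_1\sqrt{k/m}.
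\]
Recall that $X_0=X$ and that $X_m$ has the law of $Z$. Undoing the rescaling, we have shown that for all $r$,
\begin{equation}\label{eq:levy}
\Pr[\|Z\|^2>r+\Delta]-\tau\le\Pr[\|X\|^2>r]\le\Pr[\|Z\|^2>r-\Delta]+\tau,
\end{equation}
where $\Delta=CT(k)^2\sqrt{k/m}\log(m/k)$ and $\tau=Cm^4e^{-ck}$. None of the constants depends on $k$.

Now take $k=\lceil C_3\log(m/\delta)\rceil$, with $C_3\ge1$ large enough that $\tau\le\delta/m$. Since $\log(m/\delta)=L+\log L+\log(1/s)$, we have
\[
L\le k\le CL\log(2/s).
\]
In particular, $j_0\le m$ whenever $s$ is below a constant $s_0$. In that case Lemma~\ref{lem:quant} gives $T(k)^2\le(k/L)T(L)^2\le C\log(2/s)q_\delta^2$, and so
\[
\Delta\le C\sqrt s\log^{5/2}(2/s)\,q_\delta^2.
\]
By \eqref{eq:levy},
\[
q_{\delta+\delta/m}^2-\Delta\le Q_\delta(\|X\|)^2\le q_{\delta-\delta/m}^2+\Delta.
\]
Since $m\ge L>1$, we have $m\ge2$, and Lemma~\ref{lem:quant} gives $|q_{\delta\pm\delta/m}-q_\delta|\le4\sqrt{\|\Sigma\|}/m\le Csq_\delta$. This proves the proposition for $s<s_0$.

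For $s_0\le s\le1$ it suffices to show $Q_\delta(\|X\|)\le Cq_\delta$. Markov's inequality and Lemmas~\ref{lem:mom} and~\ref{lem:quant} give $Q_\delta(\|X\|)\le e\|X\|_{L_{2L}}\le CT(L)\le Cq_\delta$.
\end{proof}

\section{General Stochastic Diagonal Estimators}
The analysis extends to other random vectors, including Gaussian ones.

\begin{definition}[Generalized Diagonal Estimator]
Let $\mathbf d^m(A)=\frac1m\sum_zg^z\odot Ag^z$, where all entries $g_i^z$ are independent copies of a variable $g$ with $\E g=0$, $\E g^2=1$ and $\E e^{g^2/K^2}\le2$. Write $c_4=\E g^4$.
\end{definition}

\begin{theorem}\label{thm:gen}
(a) Theorem~\ref{thm:main} holds for $\mathbf d^m(A)$ after $(c_4-1)A_{ii}^2$ is added to each $\Sigma_{ii}$. The constant depends only on $K$ and $c_4$.

(b) For all $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\mathbf d^m(A)-\diag(A)\|\le CK^2\sqrt{\frac{\log(2/\delta)}m+\frac{\log^2(2/\delta)}{m^2}}\;\|A\|_F,
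\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\xi$ be the error of the first sample, and let $M_u$ be the symmetric part of $D_uA$. Then $\ip u\xi=(g^1)^TM_ug^1-\tr M_u$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} gives $\|\ip u\xi\|_{L_p}\le CK^2p\|M_u\|_F$. The variables $(g_i^1)^2-1$ and $g_i^1g_j^1$, $i<j$, are uncorrelated. So $\xi$ has the stated covariance, and $\E\ip u\xi^2\ge\min(c_4-1,2)\|M_u\|_F^2$. If $c_4>1$, then $\xi$ is regular and Proposition~\ref{prop} applies. If $c_4=1$, then $g$ is a random sign. This proves (a).

For (b), let $S$ be the sum of the $m$ errors and $A_{i\cdot}$ the $i$th row of $A$. Take $u$ to be the $i$th basis vector. Bernstein's inequality gives $\|S_i\|_{L_p}\le CK^2(\sqrt{mp}+p)\|A_{i\cdot}\|$. For $p\ge2$, Minkowski's inequality gives $\|S\|_{L_p}^2\le\sum_i\|S_i\|_{L_p}^2$. Apply Markov's inequality with $p=\max(2,L)$.
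\end{proof}

Part (b) appears in \cite{DM} for symmetric $g$ and with $\log^4$ in place of $\log^2$. The authors suggested that this term could be reduced or removed. The improvement can also be read off from \cite{ALM}. The exponent $2$ is optimal, and the term cannot be removed. Indeed, for $A=[1]$ and Gaussian $g$ the error is at least $(g^1)^2/m-1$, so its quantile is at least $cL/m$ once $L\ge Cm$.

\appendix
\section{Analysis for All Sample Sizes}\label{app}
We prove Theorem~\ref{thm:all}. The error of $\mathbf r^m(A)$ does not depend on the diagonal of $A$, so assume $A=\bar A$. Let $S=\sum_z\xi_z$, so that $\err_\delta=Q_\delta(\|S\|)/m$. All constants here are absolute.

\subsection{Scalar Comparison}
\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
For fixed $i$, the products $g_i^zg_j^z$ with $j\ne i$ are independent signs. So $S_i$ is a Rademacher sum with variance $m\rho_i^2$. Moreover,
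\begin{equation}\label{eq:convex}
\frac{\|S\|^2}{m\|A\|_F^2}=\sum_{i:\rho_i>0}\frac{\rho_i^2}{\|A\|_F^2}\cdot\frac{S_i^2}{m\rho_i^2}
\end{equation}
is a convex combination. The function $u\mapsto\cosh(t\sqrt u)$ is convex on $[0,\infty)$, so Jensen's inequality gives
\[
\E\cosh\Big(\frac{t\|S\|}{\sqrt m\|A\|_F}\Big)\le\max_{i:\rho_i>0}\E\cosh\Big(\frac{tS_i}{\sqrt m\rho_i}\Big)\le e^{t^2/2}.
\]
By Markov's inequality, $\Pr[\|S\|>t\sqrt m\|A\|_F]\le e^{t^2/2}/\cosh(t^2)\le2e^{-t^2/2}$. Take $t=\sqrt{2\log(2/\delta)}$.

For optimality, let $A$ have one nonzero entry. As $m\to\infty$, $\sqrt m\err_\delta/\|A\|_F\to\Phi^{-1}(1-\delta/2)$, which is asymptotic to $\sqrt{2\log(2/\delta)}$ as $\delta\to0$.
\end{proof}

\subsection{Moment Bound}
We use the following theorem, with the $K$-functional in it written in dual form.

\begin{fact}[\cite{DMS}]\label{fact}
Let $\nu$ be a seminorm on $\R^d$ and let $\varepsilon$ be uniform on $\{-1,1\}^d$. For $p\ge1$,
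\[
\|\nu(\varepsilon)\|_{L_p}\asymp\E\nu(\varepsilon)+\max\{\nu(y):y\in[-1,1]^d,\ \|y\|^2\le p\}.
\]
\end{fact}
For $p\ge2$ we may replace $\E\nu(\varepsilon)$ by $\|\nu(\varepsilon)\|_{L_2}$, which lies between it and the left side.

\begin{lemma}\label{lem:two}
For $p\ge2$, $\|S\|_{L_p}\asymp m\Psi(p/m)$.
\end{lemma}
\begin{proof}
For $n\times m$ matrices $X,Y$ with columns $x^z,y^z$, let $B_A(X,Y)=\sum_zx^z\odot Ay^z$. Let $G,G'$ be independent sign matrices, with $S=B_A(G,G)$.

We first decouple by a random partition, as in \cite[Section 6.1]{Ver}. For $I\subseteq\{1,\dots,n\}$, let $P_I$ be the coordinate projection, $A_I=P_IAP_{I^c}$ and $O=P_I-P_{I^c}$. Then
\[
B_{A_I}(X,Y)=\tfrac12P_I\big(B_A(X,Y)-B_A(OX,OY)\big).
\]
So replacing $A$ by $A_I$ does not increase the $L_p$ norm of $B_A(G,G)$ or of $B_A(G,G')$. The vectors $B_{A_I}(G,G)$ and $B_{A_I}(G,G')$ have the same law, and $A=4\E_IA_I$ for uniform $I$. Hence $\|S\|_{L_p}$ and $\|B_A(G,G')\|_{L_p}$ agree within a factor of $4$.

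Put $s=p/m$ and
\[
\mathcal M=\{X\in[-1,1]^{n\times m}:\|X\|_F^2\le p\},\qquad\nu(Y)=\max_{X\in\mathcal M}\|B_A(X,Y)\|.
\]
Note that $\E_G\|B_A(G,Y)\|^2=\|AY\|_F^2$. Applying Fact~\ref{fact} to $G$ and then to $G'$ gives
\begin{equation}\label{eq:four}
\|S\|_{L_p}\asymp\sqrt m\|A\|_F+\max_{Y\in\mathcal M}\|AY\|_F+\|\nu(G')\|_{L_2}+\max_{Y\in\mathcal M}\nu(Y).
\end{equation}

For the lower bound, fix $x,y\in\mathcal B_s$. Taking every column of $X$ equal to $x$ and every column of $Y$ equal to $y$ shows that the second and fourth terms are at least $\sqrt m\|Ay\|$ and $m\|D_xAy\|$. Next take $X_{iz}=x_i\operatorname{sign}((AG')_{iz})$. Khintchine's inequality gives $\E|(AG')_{iz}|\ge\rho_i/\sqrt2$, so the third term is at least $\|\E B_A(X,G')\|\ge m\|D_xA\|_F/\sqrt2$.

For the upper bound, apply Cauchy--Schwarz to each row, with $x_i=\|X_{i\cdot}\|/\sqrt m$. This gives
\begin{equation}\label{eq:nu}
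\nu(Y)\le\sqrt m\max_{x\in\mathcal B_s}\|D_xAY\|_F.
\end{equation}
If $Y\in\mathcal M$, then $y^z/\max(1,\|y^z\|/\sqrt s)\in\mathcal B_s$ and $\sum_z\max(1,\|y^z\|^2/s)\le2m$. So every matrix $M$ satisfies $\|MY\|_F\le\sqrt{2m}\max_{y\in\mathcal B_s}\|My\|$. With $M=A$ and $M=D_xA$, this bounds the second and fourth terms of \eqref{eq:four} by $\sqrt2m\Psi(s)$.

For the third term, let $V_i$ be the squared norm of row $i$ of $AG'$. It has mean $m\rho_i^2$ and variance at most $2m\rho_i^4$. If $\rho_i>0$, then
\[
\E(V_i-2m\rho_i^2)_+\le\frac{\E(V_i-m\rho_i^2)^2}{4m\rho_i^2}\le\frac{\rho_i^2}2.
\]
For $x\in\mathcal B_s$ we have $\sum_ix_i^2V_i\le2m\|D_xA\|_F^2+\sum_i(V_i-2m\rho_i^2)_+$. Hence \eqref{eq:nu} gives
\[
\E\nu(G')^2\le2m^2\max_{x\in\mathcal B_s}\|D_xA\|_F^2+\tfrac m2\|A\|_F^2\le3m^2\Psi(s)^2.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
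For $\lambda\ge1$ we have $\mathcal B_s\subseteq\mathcal B_{\lambda s}\subseteq\sqrt\lambda\,\mathcal B_s$, so $\Psi(s)\le\Psi(\lambda s)\le\lambda\Psi(s)$. The upper bound now follows from Lemma~\ref{lem:two} and Markov's inequality with $p=2L$.

The same facts give $\|S\|_{L_{2p}}\le C\|S\|_{L_p}$. By Paley--Zygmund applied to $\|S\|^p$, there is a constant $C_4\ge1$ with
\[
\Pr\big[\|S\|>\tfrac12\|S\|_{L_p}\big]>e^{-C_4p}\qquad(p\ge2).
\]
If $L\ge2C_4$, taking $p=L/C_4$ proves the lower bound. Otherwise $\Psi(L/m)\le C_4\Psi(2/m)\le C\|A\|_F/\sqrt m$, by Lemma~\ref{lem:two} with $p=2$. Jensen's inequality in \eqref{eq:convex} gives $\E\|S\|^4\le3m^2\|A\|_F^4$. So $\Pr[\|S\|^2>m\|A\|_F^2/10]\ge0.27>\delta$, and the lower bound holds in this case too.

Finally, if $s\le1$, then $\mathcal B_s$ is the ball of radius $\sqrt s$. In that case $\max_x\|D_xA\|_F=\sqrt s\rho$, $\|Ay\|\le\|A\|_F$ and $\|D_xAy\|\le\|D_xA\|_F$. Therefore $\Psi(s)\asymp\|A\|_F/\sqrt m+\sqrt s\rho$.
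\end{proof}

\end{document}
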